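# Indistinguishable Causal Graphs and Uniformly Consistent Orientation without Smoothness Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Markov equivalence says which causal graphs an oracle for conditional independence cannot tell apart. We determine which graphs a statistical test cannot tell apart, if it must control its errors uniformly and reach a verdict at some distribution. We consider directed acyclic graphs with no hidden variables, in which each variable is finite-valued or continuous. Distributions are faithful and have positive smooth densities, but no parametric form or bound on smoothness is assumed. Two graphs are indistinguishable exactly when they are connected by reversals of covered arrows and by insertions and deletions of what we call idle arrows. This can be decided in polynomial time, and one explicit family of inequalities separates all other pairs. In the same setting we settle a conjecture of Zhang and Spirtes. Given the adjacencies, every Markov equivalence class can be learned with uniform error control if and only if any two neighbors of a continuous variable are adjacent and have the same other neighbors.

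## 1. Introduction

Observational data bear on a causal graph because the graph entails conditional independence relations. Two directed acyclic graphs (DAGs) entail the same relations if and only if they have the same adjacencies and unshielded colliders (Verma and Pearl 1990). Equivalently, they are connected by reversals of covered arrows (Chickering 1995). The resulting Markov equivalence classes are the usual targets of causal discovery.

This theory describes an observer who knows the distribution. Following Robins et al. (2003), Zhang and Spirtes (2008, Section 5) asked what remains available to an observer who has a finite sample and wants a bound on the probability of error. They showed that such an observer must sometimes answer "don't know". They also conjectured that, given the true adjacencies, a suitably tuned Conservative PC algorithm (Ramsey et al. 2006) infers orientations in a uniformly consistent way, under the Markov and Faithfulness conditions.

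Later guarantees restrict the distribution, either to linear Gaussian models (Spirtes and Zhang 2014, Jahn et al. 2026) or by a bound on smoothness (Wang and Spirtes 2022). Without such restrictions, independence conditional on a continuous variable has no valid test with nontrivial power (Shah and Peters 2020; see also Gunsilius 2021 and Boeken et al. 2026). But a graph entails many relations, and their conjunction can have testable consequences that none of them has alone. Discarding the untestable relations therefore does not tell us which graphs can be distinguished.

This paper supplies the equivalence theorem for that setting. Throughout, all variables are observed, each is finite-valued or continuous, and no smoothness bound is assumed. There are two main results.

1. Two DAGs admit no uniformly consistent test between them if and only if they have the same *rooted sets*. This holds if and only if they are connected by reversing covered arrows and inserting or deleting *idle* arrows. The relation is decidable in polynomial time (Theorem 1).
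2. The conjecture of Zhang and Spirtes, read as asking for the Markov equivalence class at every faithful distribution, holds for an adjacency graph if and only if that graph satisfies a local condition at its continuous variables (Theorem 2).

When all variables are discrete, Theorem 1 reduces to Chickering's theorem. When all are continuous, its classes turn out to be the unconditional equivalence classes, whose transformational characterization by Markham et al. (2022) is the closest earlier result. For mixed variables, the classes are not determined by the individually testable independence relations, and inequalities are needed, as they are for models with hidden variables. The classification of those models has proved difficult: Ansanelli et al. (2025) complete it for three observed variables and obtain partial results for four. The present classification covers any number of variables.

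Section 2 fixes the setting and adapts the construction of Shah and Peters to graphs. Section 3 introduces idle arrows and rooted sets. Section 4 proves the equivalence theorem, and Section 5 treats orientation. Section 6 states what remains open.

## 2. Causal Bayes Nets and Tests between Them

### 2.1 Discrete and Continuous Variables

Let $\mathbf V=\mathbf D\cup\mathbf C$ be a set of $p$ variables. Each *discrete* variable, in $\mathbf D$, has a fixed finite range $\{0,1,\dots\}$ with at least two elements. Each *continuous* variable, in $\mathbf C$, has range $[0,1]$. Densities are taken with respect to the product of the uniform distributions on these ranges. Graphical terms are collected in Appendix A.

For a DAG $G$ over $\mathbf V$ we use three sets of distributions:

- $M(G)$ consists of all distributions Markov to $G$.
- $F(G)$ consists of the members of $M(G)$ that are faithful to $G$ and have a strictly positive density, infinitely differentiable in the continuous variables.
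- $K(G)$ is the closure of $M(G)$ under weak convergence.

As usual, $M(G)$ is the set of laws of systems $X=f_X(\mathbf{PA}(X),U_X)$, with measurable functions $f_X$ and independent noises $U_X$, which may be taken uniform on $[0,1]$.

A *grid* divides each continuous range into finitely many equal intervals and each discrete range into its points. A *step distribution for $G$* is a product of conditional densities of variables given their parents, each constant on the cells of a grid.

**Lemma 1:** Every step distribution for $G$ is a limit in total variation of members of $F(G)$.

Proof: In Appendix C.

### 2.2 Uniformly Consistent Tests

A test between $G$ and $H$ takes $n$ independent observations and answers "$G$", "$H$" or "don't know". We use the criterion of Zhang and Spirtes.

> **Uniform Consistency:** The probability of answering "$H$" tends to zero uniformly over $F(G)$. The probability of answering "$G$" tends to zero uniformly over $F(H)$. At some member of $F(G)\cup F(H)$, one of the two definite answers has probability tending to one.

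We call $G$ and $H$ *indistinguishable* if no uniformly consistent test between them exists. The last clause of the criterion is weak, so indistinguishability is a strong conclusion. The following tool lets us establish it.

**Lemma 2:** If $P\in K(G)$ has a continuous density, then for every $n$ and every event $E$ concerning $n$ observations,
$$P^n(E)\le \sup_{Q\in F(G)}Q^n(E).$$

Proof: In Appendix C.

The idea behind Lemma 2 is due to Shah and Peters (2020): information can be placed in the fine structure of a continuous variable and scrambled so that a sample of given size does not reveal it. Our task is to find out when $K(G)=K(H)$.

## 3. Idle Arrows and Rooted Sets

We begin with two ways in which an arrow can be redundant.

> **Idle Arrow:** An arrow $X\to Y$ is idle if either
>
> (I1) there is a continuous variable $Z$ with $X\to Z\to Y$; or
>
> (I2) $X$ has a continuous parent, and every parent of $X$ is a parent of $Y$.

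The second clause is a counterpart of the edge-adding rule of Henson, Lal and Pusey (2014) for hidden variables.

**Lemma 3:** If $G'$ results from $G$ by deleting an idle arrow, then $K(G')=K(G)$.

Proof: Since $M(G')\subseteq M(G)$, it suffices to approximate a given structural system for $G$. Partition $[0,1]$ into intervals $I$ of length at most $\varepsilon$. Borel isomorphisms $I\times\mathbb R\to I$ combine into a map $e$ with a Borel inverse and with $|e(z,u)-z|\le\varepsilon$.

Under (I1), replace $Z$ by $e(Z,X)$. This is a function of the parents and noise of $Z$. Every child of $Z$ can recover the old value of $Z$, and $Y$ can also recover $X$.

Under (I2), let $Z$ be a continuous parent of $X$. Regard $U_X$ as part of the noise of $Z$, and replace $Z$ by $e(Z,U_X)$. Again the children of $Z$ recover its old value. Now $X$ is a deterministic function of its parents, so $Y$ can compute it from its own remaining parents.

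In both cases we have a system for $G'$ whose output differs from the original by at most $\varepsilon$, in one coordinate. Let $\varepsilon\to0$. Q.E.D.

A *move* is the reversal of a covered arrow, the deletion of an idle arrow, or the inverse of such a deletion. Covered reversals preserve $M(G)$, so all moves preserve $K(G)$.

For example, let Pressure be the only continuous variable in

> Diet → Pressure ← Drug, Pressure → Stroke.

This graph is alone in its Markov equivalence class. By (I1) we may insert Diet → Stroke and Drug → Stroke. The arrow Pressure → Stroke is then covered and may be reversed. Moves can thus change both adjacencies and compelled directions.

We next identify something that moves cannot change.

> **Rooted Set:** A nonempty set $\mathbf A\subseteq\mathbf V$ is rooted in $G$ if its members have a common ancestor in the subgraph induced by $\mathbf A\cup\mathbf C$.

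Informally, one coin flip can be sent to all of $\mathbf A$ while the discrete variables outside $\mathbf A$ stay constant. Singletons and directed paths are rooted. In the example, both before and after the moves, the rooted sets are the nonempty sets that do not contain both Diet and Drug.

Define the *bit* of a variable to be 1 if its value is at least $1/2$, and 0 otherwise. For $i=0,1$, let $a_i$ be the probability that every member of $\mathbf A$ has bit $i$ and every member of $\mathbf D\setminus\mathbf A$ equals 0.

**Lemma 4:** Let $k=|\mathbf A|\ge2$. If $\mathbf A$ is rooted in $G$, some step distribution for $G$ has $a_0=a_1=1/2$. If it is not rooted, every member of $M(G)$ satisfies
$$a_0^{\,1-1/k}+a_1^{\,1-1/k}\le1. \tag{1}$$

Proof: Suppose $\mathbf A$ is rooted, with common ancestor $R$. Give $R$ a fair bit, and copy it along a directed tree in $\mathbf A\cup\mathbf C$ that reaches all of $\mathbf A$. A discrete variable on the tree equals its bit. A continuous one is uniform on the corresponding half of $[0,1]$. Off the tree, let discrete variables be 0 and continuous variables be uniform. This gives $a_0=a_1=1/2$.

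Suppose $\mathbf A$ is not rooted. In a structural system for $G$, replace the equations of $\mathbf D\setminus\mathbf A$ by the constant 0, keeping the same noises. The two systems agree whenever these variables were 0 anyway. So $a_i$ is at most the probability that all of $\mathbf A$ has bit $i$ in the new system. There each variable depends only on the noises of its ancestors in the subgraph induced by $\mathbf A\cup\mathbf C$. Hence each noise is an argument of at most $k-1$ members of $\mathbf A$.

Finner's (1992) inequality says that if nonnegative functions $g_j$ have independent arguments, each occurring in at most $r$ of the functions, then $E\prod_jg_j\le\prod_j(Eg_j^r)^{1/r}$. Let $q_X$ be the probability that $X$ has bit 1 in the new system. Taking $r=k-1$, and then comparing geometric and arithmetic means, gives
$$a_1^{\,1-1/k}\le\prod_{X\in\mathbf A}q_X^{1/k}\le\frac1k\sum_{X\in\mathbf A}q_X .$$
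The same bound holds for $a_0$ with $1-q_X$ in place of $q_X$. Adding the two gives (1). Q.E.D.

The ingredients of this inequality have precedents. Steudel and Ay (2015) infer common ancestors from strong agreement, Renou et al. (2019) apply Finner's inequality to networks, and Evans (2012) obtains constraints by fixing discrete variables.

Inequality (1) can succeed where independence tests cannot. Let Age be the only continuous variable in

> Tax → Smoking → Disease, Smoking ← Age → Disease.

Compare this graph with the one that also has Tax → Disease. In both, the only d-separation by a set of discrete variables is that of Tax from Age by the empty set. Yet {Tax, Disease} is rooted only in the second, so (1) separates them. Here (1) is a relative of Pearl's (1995) instrumental inequality.

## 4. A Characterization of Indistinguishable Graphs

Moves give a sufficient condition for indistinguishability, and rooted sets give a necessary one. Our main result is that the two conditions coincide.

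**Theorem 1:** For DAGs $G$ and $H$ over $\mathbf V=\mathbf D\cup\mathbf C$, the following are equivalent:

(a) $G$ and $H$ are connected by a sequence of moves;

(b) $K(G)=K(H)$;

(c) $G$ and $H$ are indistinguishable;

(d) $G$ and $H$ have the same rooted sets.

These conditions can be decided in polynomial time. When they hold, $O(p^3)$ moves suffice.

When they fail, there is a test with the following properties, after exchanging $G$ and $H$ if necessary. It never answers "$H$". It answers "$G$" with probability at most $\exp(-n/(32p^2))$ throughout $M(H)$, and with probability at least $1-2\exp(-n/(128p^2))$ at some member of $F(G)$.

The classes therefore do not depend on how many values the discrete variables have. We first prove the statistical implications.

*Proof that (a) ⇒ (b) ⇒ (c) ⇒ (d).* The first implication follows from Lemma 3.

Assume (b), and consider a test whose errors vanish uniformly. Each $P\in F(G)$ lies in $K(H)$. By Lemma 2, its probability of the answer "$G$" is at most the supremum of that probability over $F(H)$, which tends to zero. The same holds with the graphs exchanged. So the last clause of uniform consistency fails, which proves (c).

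Now suppose (d) fails, say because a set $\mathbf A$ of size $k$ is rooted in $G$ but not in $H$. Throughout $M(H)$, inequality (1) gives
$$\min(a_0,a_1)\le\tfrac12\,2^{-1/(k-1)}\le\tfrac12-\tfrac1{4k},$$
where we used $2^{-u}\le1-u/2$ for $0\le u\le1$. By Lemmas 1 and 4, some member of $F(G)$ has $a_0,a_1\ge\frac12-\frac1{16k}$. Answer "$G$" if the sample frequencies of both events exceed $\frac12-\frac1{8k}$, and "don't know" otherwise. Hoeffding's inequality and $k\le p$ give the two bounds in the theorem. This test is uniformly consistent, so (c) fails. Q.E.D.

In particular, **moves preserve rooted sets**. We use this in the remaining implication, which is combinatorial. The difficulty is that graphs with the same rooted sets need not share their adjacencies, so we cannot compare them arrow by arrow. We instead make a sink of one graph into a sink of the other, and remove it.

**Lemma 5:** Let $\mathbf A$ be nonempty and contain no descendant of $Y$. If $\mathbf A\cup\{Y\}$ is rooted, then $\mathbf A$ is rooted and $Y$ has a parent in $\mathbf A\cup\mathbf C$.

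Proof: The common ancestor is not $Y$, and its directed paths to $\mathbf A$ avoid $Y$. Its path to $Y$ supplies the parent. Q.E.D.

Say that $X$ *feeds* $Y$ if $\mathbf A\cup\{Y\}$ is rooted for every rooted set $\mathbf A$ containing $X$. A parent feeds its child. Unlike parenthood, feeding depends only on the family of rooted sets.

Let $\mathbf{IN}(Y)$ be the smallest set that contains $\mathbf{PA}(Y)$ and is closed under two rules:

(R1) If it contains a continuous variable, it contains that variable's parents.

(R2) If $X\ne Y$ has a continuous parent and the set contains all parents of $X$, it contains $X$.

The non-descendants of $Y$ are closed under these rules, so $\mathbf{IN}(Y)$ contains no descendant of $Y$. We can insert the missing arrows from $\mathbf{IN}(Y)$ into $Y$ in the order in which the rules generate them. Each is idle when inserted. We call this sequence of moves *filling* $Y$. It changes neither the descendants of $Y$ nor any other parent set, and afterwards $\mathbf{PA}(Y)=\mathbf{IN}(Y)$.

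**Lemma 6:** If $X$ is not a descendant of $Y$, the following are equivalent:

(i) $X\in\mathbf{IN}(Y)$;

(ii) $X$ feeds $Y$;

(iii) $\pi\cup\{Y\}$ is rooted for every directed path $\pi$ ending at $X$.

Proof: Under (i), filling $Y$ makes $X$ a parent of $Y$ and preserves rooted sets, which gives (ii). Directed paths are rooted, so (ii) gives (iii).

Suppose (i) fails, and put $X_0=X$. As long as $X_j$ has a continuous parent, (R2) shows that it has some parent $X_{j+1}$ outside $\mathbf{IN}(Y)$. By acyclicity this stops at a variable $X_m$ with no continuous parent. The path $\pi=\langle X_m,\dots,X_0\rangle$ avoids $\mathbf{IN}(Y)$ and all descendants of $Y$.

In the subgraph induced by $\pi\cup\{Y\}\cup\mathbf C$, the variable $X_m$ has no parent. If $\pi\cup\{Y\}$ were rooted, this subgraph would therefore contain a directed path from $X_m$ to $Y$. Let $X_j$ be the last member of $\pi$ on that path. All variables strictly between $X_j$ and $Y$ on it are continuous. Applying (R1) backward from $\mathbf{PA}(Y)$ puts $X_j$ in $\mathbf{IN}(Y)$, a contradiction. So (iii) fails. Q.E.D.

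**Lemma 7:** If $G$ and $H$ have the same rooted sets and $T$ is a sink of $G$, then $O(p^2)$ moves turn $H$ into a graph in which $T$ is a sink.

Proof: Graphical terms refer to the current $H$ unless $G$ is named. Suppose $T$ has a child. We reduce its number of children by one, using $O(p)$ moves. First fill $T$, which leaves its children unchanged. We claim that
$$\mathbf{PA}(T)\subseteq\mathbf{IN}(Y)\quad\text{for every child }Y\text{ of }T. \tag{2}$$
Let $\pi$ be a directed path ending at a parent of $T$. Then $\pi\cup\{T,Y\}$ is a directed path, so it is rooted. Lemma 5, applied in $G$ to the sink $T$, shows that $\pi\cup\{Y\}$ is rooted. Lemma 6 now gives (2).

*Case 1: $T$ has a continuous parent.* Choose a child $Y$ and fill it. By (2), the arrow $T\to Y$ now satisfies (I2). Delete it.

*Case 2: $T$ has no continuous parent.* Choose a child $Y$. The set $\{Y,T\}$ is rooted. By Lemma 5 in $G$, some $X\in\{Y\}\cup\mathbf C$ is a parent of $T$ in $G$. Thus $X$ feeds $T$. In $H$, the variable $X$ is not a parent of $T$, since it is either a child of $T$ or continuous. As $T$ has been filled, Lemma 6 shows that $X$ is a proper descendant of $T$.

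Among the proper descendants of $T$ that are ancestors of $X$, let $W$ be the first in a topological order. Then $T\to W$, and no other parent of $W$ is a descendant of $T$. We show that
$$\mathbf{PA}(W)\subseteq\mathbf{PA}(T)\cup\{T\}. \tag{3}$$
Let $Z\ne T$ be a parent of $W$, and let $\pi$ be any directed path ending at $Z$. Let $\rho$ be a directed path from $W$ to $X$. The set $\pi\cup\rho$ is a directed path containing $X$. Since $X$ feeds $T$, the set $\pi\cup\rho\cup\{T\}$ is rooted. No member of $\pi\cup\{T\}$ is a descendant of $W$. So Lemma 5 removes the members of $\rho$ one at a time, from last to first, and $\pi\cup\{T\}$ is rooted. Lemma 6 gives $Z\in\mathbf{IN}(T)=\mathbf{PA}(T)$, which proves (3).

If $T$ is discrete, (3) shows that $W$ has no continuous parent. Then $\mathbf{IN}(W)=\mathbf{PA}(W)$, and (2) makes (3) an equality. If $T$ is continuous, (I1) lets us insert the missing arrows from $\mathbf{PA}(T)$ into $W$, which again makes (3) an equality. Either way $T\to W$ is now covered. Reverse it.

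In both cases $T$ loses one child and gains none. The rooted sets are unchanged, so the argument can be repeated. Q.E.D.

*Proof that (d) ⇒ (a).* Use induction on $p$, the case $p=1$ being trivial. Choose a sink $T$ of $G$, and make it a sink of $H$ by Lemma 7. Fill $T$ in both graphs. By Lemma 6, its parents in each are exactly the other variables that feed it, so the two parent sets agree.

Deleting a sink does not change whether a set omitting it is rooted. By induction, the two graphs with $T$ deleted are connected by moves. These remain moves when $T$ is restored, since $T$ is nobody's parent. Every move has an inverse move, so the original graphs are connected. Each variable costs $O(p^2)$ moves, for a total of $O(p^3)$. Appendix B gives the resulting polynomial-time algorithm. Q.E.D.

If $\mathbf C$ is empty, no arrow is idle, and indistinguishability is Markov equivalence. If $\mathbf D$ is empty, the maximal rooted sets are the descendant sets of the sources. Markham et al. (2022) show that this family and the marginal d-separations determine each other, which gives the other extreme mentioned in Section 1.

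## 5. Orientation When the Adjacencies Are Known

Let the true adjacency graph $S$ be given. We seek a procedure that returns a Markov equivalence class or "don't know". Its probability of returning a wrong class should vanish uniformly. Its probability of returning the right class should tend to one at each $P\in F(G)$, for every DAG $G$ with adjacency graph $S$.

Write $N[X]$ for the set consisting of $X$ and its neighbors in $S$.

> **Twin Condition:** Whenever $X$ and $Y$ are neighbors of the same continuous variable, $N[X]=N[Y]$.

The condition holds, for instance, if every continuous variable has at most one neighbor. It fails in both examples of Section 3.

**Theorem 2:** A procedure with the two stated properties exists if and only if $S$ satisfies the Twin Condition. More precisely:

(a) If the condition holds, the conservative procedure in Appendix B has both properties. Its error probability vanishes uniformly over all distributions Markov to a DAG with adjacency graph $S$, faithful or not.

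(b) If the condition fails, there are DAGs $G$ and $H$ with adjacency graph $S$ that are not Markov equivalent and satisfy $K(G)\subseteq K(H)$. At any sample size, a procedure with worst-case error probability $\alpha$ returns the class of $G$ with probability at most $\alpha$ at every $P\in F(G)$.

Proof: In Appendix C.

The theorem fixes the scope of the conjecture of Zhang and Spirtes. Where the Twin Condition holds, their conservative orientation rule works, provided it uses discrete conditioning sets only. Where it fails, no procedure works.

With enough continuous variables the failure extends to every causal direction, even if a verdict is demanded at only one distribution.

**Corollary:** Suppose the continuous variables induce a nonempty connected subgraph of $S$, and every discrete variable has a continuous neighbor. Let $X\ne Y$. Consider a procedure that falsely asserts that $X$ is an ancestor of $Y$ with probability at most $\alpha$, over all $G$ with adjacency graph $S$ and all $P\in F(G)$. Then it makes that assertion with probability at most $\alpha$ at every such $P$, including those at which it is true.

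Proof: Order the variables with $Y$ first. Let $R$ be $Y$ if $Y$ is continuous, and otherwise a continuous neighbor of $Y$, placed second. List the remaining continuous variables next, each after one of its continuous neighbors. Put the remaining discrete variables last. Orient $S$ by this order to obtain $H$.

In $H$, every set containing $Y$ is rooted at $Y$, and every other nonempty set is rooted at $R$. So $H$ has the same rooted sets as a complete DAG. By Theorem 1, $K(H)$ contains every distribution. The assertion is false in $H$, where $Y$ is a source, and Lemma 2 gives the bound. Q.E.D.

These failures concern error control only. Convergence to the truth remains possible.

**Proposition:** For every adjacency graph $S$, some procedure returns the class of $G$ with probability tending to one, for each $G$ with adjacency graph $S$ and each $P\in F(G)$.

Proof: In Appendix C.

## 6. Conclusion

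For fully observed discrete and continuous variables without smoothness bounds, the requirement of uniform error control has an equivalence theory as explicit as that of Markov equivalence. Rooted sets are a complete invariant. Covered and idle arrows generate the classes, and the inequalities (1) separate them.

Three limits should be kept in view. First, distinguishability means that a verdict is possible at some distribution. Theorem 1 does not promise one at every faithful distribution.

Second, we have characterized equality of $K(G)$ and $K(H)$, but not inclusion. Inclusion of rooted sets is insufficient, as a collider and a chain on three discrete variables show.

Third, rooted sets are not a complete invariant when variables are hidden. If Age is hidden in the example of Section 3, the rooted sets of observed variables are those of the chain Tax → Smoking → Disease. Yet only the chain entails that Tax and Disease are independent given Smoking. An extension to hidden variables will need a finer invariant.

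## Appendix A Graph-Theoretical Notions

$\mathbf{PA}(X)$ is the set of parents of $X$. A directed path may consist of one variable, so every variable is its own ancestor and descendant; the others are *proper*. In set expressions, a path stands for its set of variables. A *source* has no parents and a *sink* has no children. An arrow $X\to Y$ is *covered* if $\mathbf{PA}(Y)=\mathbf{PA}(X)\cup\{X\}$.

A triple $\langle X,Y,Z\rangle$ is *unshielded* if $Y$ is adjacent to $X$ and $Z$, which are not adjacent to each other. It is a *collider* if $X\to Y\leftarrow Z$.

The *moral graph* of a DAG joins any two variables that are adjacent or have a common child. A set $\mathbf B$ *d-separates* $X$ and $Z$ if it separates them in the moral graph of the subgraph induced by the ancestors of $\{X,Z\}\cup\mathbf B$ (Lauritzen 1996). A set that d-separates the ends of an unshielded triple contains the middle variable if and only if the triple is not a collider.

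A distribution is *Markov* to a DAG if every d-separation is a conditional independence, and *faithful* if the converse holds.

## Appendix B Two Procedures

**Comparison Algorithm**

[E1] If no variables remain, return "indistinguishable". Otherwise choose a sink $T$ of $G$.

[E2] While $T$ has a child in $H$, fill $T$ in $H$ and carry out the applicable step below in $H$. If that is impossible, return "distinguishable".

- If $T$ has a continuous parent, choose a child $Y$ and fill it. Check that $\mathbf{PA}(T)\subseteq\mathbf{PA}(Y)$, and delete $T\to Y$.
- Otherwise find a child $W$ satisfying (3), with equality if $T$ is discrete. Insert the missing arrows from $\mathbf{PA}(T)$ into $W$, and reverse $T\to W$.

[E3] Fill $T$ in both graphs. If its parent sets differ, return "distinguishable". Otherwise delete $T$ from both graphs and go to [E1].

If the rooted sets agree, the proofs in Section 4 show that no step fails. If no step fails, the algorithm exhibits moves connecting the graphs. It is therefore correct. It performs $O(p^2)$ rounds, each requiring at most two fillings and some comparisons of parent sets, so it runs in polynomial time.

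**Conservative Orientation with Discrete Conditioning**

[O1] For each nonadjacent pair $X,Z$ and each $\mathbf B\subseteq\mathbf D\setminus\{X,Z\}$, compute the sample version of
$$\sup_{x,z,\mathbf b}\big|P(X\le x,Z\le z,\mathbf B=\mathbf b)P(\mathbf B=\mathbf b)-P(X\le x,\mathbf B=\mathbf b)P(Z\le z,\mathbf B=\mathbf b)\big|.$$
Reject $\mathbf B$ for this pair if the result exceeds $n^{-1/3}$.

[O2] Mark an unshielded triple $\langle X,Y,Z\rangle$ a collider if some set is unrejected for $X,Z$ and all unrejected sets omit $Y$. Mark it a non-collider if some set is unrejected and all unrejected sets contain $Y$.

[O3] If every unshielded triple is marked and some DAG with adjacency graph $S$ agrees with the marks, return its class. Otherwise return "don't know".

## Appendix C Omitted Proofs

**Proof of Lemma 1.** We use the interpolation argument of Boeken, Forré and Mooij (2024).

Every DAG has a strictly positive faithful distribution on binary variables (Meek 1995). Take such a distribution as the law of the bits, and make each variable independently uniform on the part of its range that has the given bit. The variables then satisfy exactly the conditional independences of their bits. So we have a faithful step distribution for $G$, with positive conditional densities $r_X$.

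Let $q_X$ be the conditional densities of the given step distribution. On a common grid, put $f=\prod_X((1-t)q_X+tr_X)$. Independence of $X$ and $Z$ given $\mathbf B$ means that the function
$$f_{XZ\mathbf B}\,f_{\mathbf B}-f_{X\mathbf B}\,f_{Z\mathbf B}, \tag{4}$$
formed from marginal densities, vanishes almost everywhere. On each cell its value is a polynomial in $t$. If $\mathbf B$ does not d-separate $X$ and $Z$, one of these polynomials is nonzero at $t=1$. So $f$ is faithful for all but finitely many $t\in(0,1]$, and we may take $t$ arbitrarily small.

For such a $t$, the conditional densities lie between positive constants. Approximate them almost everywhere by smooth functions between the same constants, and renormalize. The products are smooth, positive and Markov to $G$. By bounded convergence, they converge to $f$ in $L^1$, and each function (4) converges in $L^1$ as well. Hence they are eventually faithful. Q.E.D.

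**Proof of Lemma 2.** Fix $n$, $E$ and $\varepsilon>0$. Given a grid, write $\bar Q$ for the distribution that has the cell probabilities of $Q$ and is uniform within cells. Choose the grid so that $\bar P$ is within $\varepsilon$ of $P$ in total variation. Cell boundaries have $P$-probability zero and $P\in K(G)$. So some $Q\in M(G)$ has $\bar Q$ within $\varepsilon$ of $\bar P$, and
$$P^n(E)\le\bar Q^n(E)+2n\varepsilon.$$

Let the functions $f_X$ generate $Q$, and fix integers $m$ and $N$. We build a random step distribution in three stages.

*Labels.* Define a finite set $L_X$ of labels for each variable, in topological order. The labels of a discrete variable are its values. The labels of a continuous variable are the pairs $(\lambda,j)$, where $\lambda$ is a vector of labels of its parents and $1\le j\le m$.

*The table.* Give each label a *content* $h$. A discrete label is its own content. For continuous $X$, put $h(\lambda,j)=f_X(h(\lambda),U_{X,\lambda,j})$, with independent uniform noises. Cut each grid interval into $N$ equal bins. Give each continuous label an independent uniform number in $\{1,\dots,N\}$, and assign it the bin with that number in the interval containing its content. Call all these random choices the table.

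*An observation.* Given the table, proceed in topological order, writing $\lambda$ for the labels of the parents of $X$. A discrete $X$ takes the value and label $f_X(h(\lambda),U)$, with fresh noise $U$. A continuous $X$ draws a uniform index $j$, takes the label $(\lambda,j)$, and takes a value uniform in that label's bin. Let $R$ be the law of the observation, given the table.

With probability at least $1-\sum_{X\in\mathbf C}|L_X|^2/N$, no two labels of one variable share a bin. Values then determine labels, so $R$ is a step distribution for $G$.

Now draw a table and then $n$ observations. With probability at least $1-pn^2/m$, no continuous variable repeats an index. Condition on any such choice of indices. Different observations then use disjoint sets of the table's noises and bin numbers. Within an observation, each variable uses a uniform noise independent of everything used earlier. So the contents form $n$ independent draws from $Q$. The bin numbers used are independent and uniform, so the observations form $n$ independent draws from $\bar Q$.

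The average of $R^n(E)$ over tables is therefore at least $\bar Q^n(E)-pn^2/m$. Taking $m$ and then $N$ large, we obtain a step distribution $R$ for $G$ with $R^n(E)\ge\bar Q^n(E)-\varepsilon$. By Lemma 1, $R^n(E)$ is at most the supremum over $F(G)$. Let $\varepsilon\to0$. Q.E.D.

**Proof of Theorem 2.** (a) Let $G$ have adjacency graph $S$. We first show that any nonadjacent $X$ and $Z$ are d-separated by a set of discrete variables. Name them so that $X$ is not a descendant of $Z$, and let $\mathbf B$ be the set of discrete parents of $Z$.

Work in the subgraph induced by the ancestors of $\{X,Z\}$. There $Z$ has no children. So its moral neighbors are its parents, and every other member of $N[Z]$ in the subgraph is a parent of $Z$.

Let $R$ be a continuous parent of $Z$, and let $W$ be a moral neighbor of $R$. If $W$ is adjacent to $R$, the Twin Condition gives $W\in N[W]=N[Z]$. If $W$ and $R$ have a common child $Y$, it gives $W\in N[Y]=N[Z]$. In both cases $W$ is $Z$ or a parent of $Z$. So the set consisting of $Z$ and its continuous parents can be left in the moral graph only through $\mathbf B$. Hence $\mathbf B$ d-separates $X$ and $Z$.

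The population quantity in [O1] is zero exactly when the conditional independence holds. The events in it form a class of finite Vapnik–Chervonenkis dimension, so the largest error of their sample frequencies is of order $n^{-1/2}$ in probability, uniformly over all distributions (Vapnik and Chervonenkis 1971). The probability of rejecting any true independence therefore vanishes uniformly. At a fixed distribution, each false independence is rejected with probability tending to one.

If no true independence is rejected, each unshielded triple retains a d-separating set. That set contains the middle variable exactly when the triple is a non-collider, so no mark is wrong. At a faithful distribution, with probability tending to one, the unrejected sets are exactly the discrete d-separating sets. Every triple is then marked correctly, which determines the class.

(b) Let the condition fail at the continuous variable $R$. We specify $G$ and $H$ on three or four variables. In both graphs these come first, and all other edges are oriented by one fixed order of the remaining variables.

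Suppose first that $R$ has nonadjacent neighbors $X$ and $Y$. Let $G$ contain $X\to R\leftarrow Y$, and let $H$ contain $X\leftarrow R\to Y$. They are not Markov equivalent. By (I2), we may insert $X\to Y$ in $H$ without changing $K(H)$. The new graph is complete on the three initial variables and gives every other variable the parents it has in $G$. Its model therefore contains $M(G)$, and $K(G)\subseteq K(H)$.

Suppose instead that the neighbors of $R$ are pairwise adjacent. Then $R$ has neighbors $X$ and $Y$ such that some $W$ lies in $N[Y]\setminus N[X]$. This $W$ differs from $R$, $X$ and $Y$. It is not adjacent to $R$, since otherwise it would be adjacent to $X$. Give both graphs the arrows $W\to Y$, $R\to Y$ and $R\to X$. Give $G$ the arrow $X\to Y$, and give $H$ the arrow $Y\to X$. The graphs disagree on the unshielded triple $\langle W,Y,X\rangle$. In $G$ the only parent of $X$ is $R$, so $X\to Y$ is idle. Deleting it leaves a subgraph of $H$. Hence $K(G)\subseteq K(H)$.

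In either case, returning the class of $G$ is an error throughout $F(H)$. Lemma 2 gives the stated bound. Q.E.D.

**Proof of the Proposition.** Form a histogram estimate $\hat P_n$ whose intervals shrink to zero and whose number of cells is $o(n)$. It converges to $P$ in total variation, in probability (Devroye and Györfi 1985). Return the class of a DAG $H$ with adjacency graph $S$ that minimizes the total variation distance from $\hat P_n$ to $M(H)$.

For the true graph this distance tends to zero. Any inequivalent $H$ disagrees with it on an unshielded triple, and so entails a conditional independence that the faithful distribution $P$ violates. Conditional independence is preserved under limits in total variation (Lauritzen 2024), so $P$ is at positive distance from $M(H)$. There are finitely many such $H$. Q.E.D.
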